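# Convergence of the Inexact Fixed-Point Proximity Algorithm for $\ell_0$ Sparse Regularization without Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact fixed-point proximity algorithm of Fang, Xu and Yan for a model that couples a convex fidelity term with the $\ell_0$ norm of tight frame coefficients. They proved convergence to a local minimizer when the inner-loop tolerances are summable and the relaxation parameter $\alpha$ lies in $(0,1)$. We show that no condition on the tolerances is needed if the gradient of the fidelity term is locally Lipschitz, if it satisfies a square Dini condition, or if the data matrix has full row rank. We also prove convergence for $\alpha=1$, a case they left open even for the exact algorithm, with tolerances that tend to zero arbitrarily slowly. The objective values converge at the rate $o(1/k)$, and the iterates converge linearly for piecewise linear-quadratic fidelity terms. Examples show that the range $\alpha\le1$ cannot be enlarged, and that continuous differentiability alone does not allow summability to be dropped from our theorem.

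## 1 Introduction

The $\ell_0$ norm is the most direct measure of sparsity, and its proximity operator, hard thresholding, does not bias large coefficients. In image restoration and machine learning it is often applied to the coefficients of the unknown in a redundant tight frame. A quadratic penalty then separates the $\ell_0$ norm from the fidelity term, and the resulting model is solved by alternating between thresholding and a convex subproblem.

For least squares fidelity, Zhang, Dong and Lu [21] showed that cluster points of such an alternation are local minimizers. Fixed-point proximity algorithms [16, 20] damp the thresholding step by a parameter $\alpha\in(0,1)$. The damping forces the support to settle, as it does in iterative thresholding [4, 9], and the remaining problem is convex. Wu and Xu [18] treated the undamped case $\alpha=1$ for a special least squares model under a restriction on the penalty parameter. The general undamped case is recorded as unresolved in [8, Section 3]. The theory of union operators gives local convergence near strong fixed points [7], and global convergence when the operator is single-valued at a cluster point [1]. Thresholding need not be single-valued there.

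In practice the convex subproblem is solved by an inner loop. Its errors are usually required to be summable [15] or to pass a relative error test [17]. For convex problems with quadratic coupling, bounds in terms of the inner errors were recently given in [11]. Chen and Loris [6] showed that warm starts can replace error control, for a convex method with a fixed number of inner steps whose iterates are averaged. The closest work to ours is that of Fang, Xu and Yan [8]. Their inner loop is warm-started, has variable length and returns its last iterate. It stops when a descent test holds and a gradient norm is at most $e^k$. They prove convergence to a local minimizer for $\alpha\in(0,1)$ and $\sum_k e^k<\infty$, without a rate.

The goal of this paper is to remove both restrictions for the same algorithm. Under mild regularity, and for $\alpha<1$, the gradient test may be omitted altogether. This is close to how the algorithm is used: in the regression and classification experiments of [8], the tolerances never fall below $10^6$. The proof rests on two observations. First, simultaneous changes of support cannot cancel under frame synthesis, which fixes the support when $\alpha=1$. Second, the descent test makes the increments of all inner loops together square summable, and these increments control how far the iterates can drift from a solution. No Kurdyka–Łojasiewicz property is assumed.

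The paper has six sections. Sections 2 and 3 describe the model and the algorithm. Section 4 states and proves the main theorem. Section 5 gives applications and counterexamples, and Section 6 concludes.

## 2 Sparse Regularization Model

In this section we fix the notation and relate local minimizers of the model to a convex problem.

Throughout, $\psi:\mathbb R^d\to\mathbb R$ is convex, continuously differentiable and bounded below. We are given $B\in\mathbb R^{d\times m}$, $D\in\mathbb R^{n\times m}$ with $D^\top D=I$, and $\lambda,\gamma>0$. We put $\mu:=\lambda/\gamma$ and write $\|\cdot\|$ for the Euclidean and spectral norms. The model is to minimize
$$F(u,v):=G(u,v)+\lambda\|u\|_0,\qquad G(u,v):=\psi(Bv)+\frac\mu2\|u-Dv\|^2 .$$
The function $G(u,\cdot)$ is $\mu$-strongly convex, and
$$\nabla_vG(u,v)=B^\top\nabla\psi(Bv)+\mu(v-D^\top u).\tag{2.1}$$

Let $S(u)$ denote the support of $u$. For an index set $C$, let $X_C:=\{(u,v):S(u)\subseteq C\}$, and let $P_C$ be the projection onto the coordinates in $C$. By convexity, $(u,v)$ minimizes $G$ on $X_C$ if and only if
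$$u=P_CDv,\qquad \nabla_vG(u,v)=0.\tag{2.2}$$
The following fact is from [19].

**Lemma 2.1.** *If $(u^*,v^*)$ minimizes $G$ on $X_C$ and $S(u^*)=C$, then it is a local minimizer of $F$.*

*Proof.* Near $u^*$ we have $S(u)\supseteq C$. If $S(u)=C$, then $F(u,v)\ge F(u^*,v^*)$ by minimality. Otherwise the $\ell_0$ term grows by at least $\lambda$, while $G$ is continuous. ∎

## 3 Inexact Fixed-Point Proximity Algorithm

In this section we recall the algorithm of [8] and check that it is well defined for the parameters we use.

The operator $\operatorname{prox}_{t\|\cdot\|_0}$ keeps the entries of modulus greater than $\sqrt{2t}$ and sets those of smaller modulus to zero. At a tie it may do either. Fix $p,q>0$ with $pq>\|B\|^2$. For given $u$, one *inner step* maps $(v,w)$ to $(v^+,w^+)$, where
$$v^+=\frac{\mu D^\top u+pv-B^\top w}{p+\mu},\qquad y^+=(I+q\nabla\psi)^{-1}\big(qw+B(2v^+-v)\big),\qquad w^+=\nabla\psi(y^+).\tag{3.1}$$
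This is the primal-dual iteration of [5, 13]. When it is repeated with $u$ fixed, its $v$-iterates converge to the minimizer of $G(u,\cdot)$ [5, Theorem 1].

**Algorithm 1.** Choose $\alpha>0$, $\rho\ge0$, tolerances $e^k\in(0,\infty]$ and a starting point $(u^1,v^1,w^1)$. For $k=1,2,\dots$:

1. Take $u^{k+1}\in\operatorname{prox}_{\alpha\gamma\|\cdot\|_0}\big((1-\alpha)u^k+\alpha Dv^k\big)$.
2. If $\nabla_vG(u^{k+1},v^k)=0$ and $\rho\|u^{k+1}-u^k\|=0$, set $(v^{k+1},w^{k+1}):=(v^k,w^k)$. We call such an iteration *idle*.
3. Otherwise apply (3.1) with $u=u^{k+1}$ at least once, starting from $(v^k,w^k)$. Let $(v^{k+1},w^{k+1})$ be the first new iterate that satisfies both
$$G(u^{k+1},v^{k+1})-G(u^{k+1},v^k)\le\frac\rho2\|u^{k+1}-u^k\|^2,\tag{3.2}$$
$$\|\nabla_vG(u^{k+1},v^{k+1})\|\le e^{k+1}.\tag{3.3}$$

For $\rho>0$ this is the algorithm of [8]. Step 2 is written so as to cover $\rho=0$ as well. In a non-idle iteration the minimizer of $G(u^{k+1},\cdot)$ satisfies both tests strictly, so the inner loop terminates. Idle iterations also satisfy (3.2) and (3.3).

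For $\alpha=1$, we say that *ties are broken consistently* if
$$|(Dv^{k-1})_i|=|(Dv^k)_i|=\sqrt{2\gamma}$$
implies that $i$ belongs to both or neither of $S(u^k)$ and $S(u^{k+1})$. The usual rules, which always keep or always discard a tied entry, have this property.

## 4 Convergence Analysis

In this section we prove that Algorithm 1 converges to a local minimizer of $F$. We consider two regimes.

- **(R1)** $0<\alpha<1$ and $0<\rho<\mu(1-\alpha)/\alpha$. The tolerances are arbitrary, and $e^k=\infty$ is allowed.
- **(R2)** $\alpha=1$, $\rho=0$, $e^k\to0$, ties are broken consistently, and $\nabla\psi$ is uniformly continuous on the set $\{Bv^k:k\ge1\}$.

The last requirement of (R2) holds if $\nabla\psi$ is Lipschitz or if $\{Bv^k\}$ is bounded. By (4.1) below, the latter is automatic for coercive $\psi$.

We also use the following four conditions, any one of which will suffice.

- **(H1)** $\nabla\psi$ is locally Lipschitz.
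- **(H2)** There is a nondecreasing $\varpi:[0,1]\to[0,\infty)$ with $\int_0^1\varpi(r)^2r^{-1}\,dr<\infty$ such that, for all $k$,
$$\|\nabla\psi(y)-\nabla\psi(Bv^k)\|\le\varpi(\|y-Bv^k\|)\quad\text{whenever }\|y-Bv^k\|\le1 .$$
- **(H3)** $B$ has full row rank.
- **(H4)** $\sum_ke^k<\infty$.

The square Dini condition (H2) admits every Hölder modulus, and also $\varpi(r)=(1+\log(1/r))^{-\beta}$ with $\beta>1/2$.

**Theorem 4.1.** *Let $\{(u^k,v^k)\}$ be generated by Algorithm 1 in regime (R1) or (R2).*

*(a) There is a set $C$ such that $S(u^k)=C$ for all large $k$, and every cluster point minimizes $G$ on $X_C$. In particular, $\|(u^k,v^k)\|\to\infty$ if $G$ has no minimizer on $X_C$.*

*(b) Suppose that $G$ has a minimizer on $X_C$ and that one of (H1)–(H4) holds. Then $(u^k,v^k)$ converges to a local minimizer $(u^*,v^*)$ of $F$, and*
$$F(u^k,v^k)-F(u^*,v^*)=o(1/k).$$

*(c) If $\psi$ is piecewise linear-quadratic, then the hypotheses of (b) hold automatically, and the iterates and the objective values converge R-linearly.*

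Here piecewise linear-quadratic means that $\mathbb R^d$ is a finite union of polyhedra, on each of which $\psi$ is a polynomial of degree at most two.

As shown in [8], the fixed-point hypothesis of that paper is equivalent to the existence of a minimizer of $G$ on $X_C$. The main theorem of [8] is therefore the convergence statement in (b) for the single combination (R1), (H4).

We prepare the proof in several steps. Write $F_k:=F(u^k,v^k)$, $G_k:=G(u^k,v^k)$ and $U_k:=\|u^{k+1}-u^k\|^2$. The letter $c$ denotes positive constants that do not depend on the iteration indices, and $b^\pm:=\max\{\pm b,0\}$.

We begin with the support. For a redundant frame, $D^\top$ has a kernel, so a jump of $u$ might be invisible in $D^\top u$. The first lemma rules this out. Put $\tau:=\sqrt{2\gamma}$ and
$$\kappa_D:=\min\{\|D^\top\epsilon\|:\epsilon\in\{-1,0,1\}^n,\ D^\top\epsilon\ne0\}>0.$$

**Lemma 4.2.** *Let $u\in\operatorname{prox}_{\gamma\|\cdot\|_0}(Dv)$ and $u'\in\operatorname{prox}_{\gamma\|\cdot\|_0}(Dv')$. Suppose that some index $i$ lies in exactly one of $S(u)$ and $S(u')$ and satisfies $|(Dv)_i|\ne|(Dv')_i|$. Then*
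$$\|D^\top(u'-u)\|+\|v'-v\|\ge\tau\kappa_D .$$

*Proof.* Let $x:=Dv$ and $x':=Dv'$. Define $\epsilon_i:=\operatorname{sign}x_i'$ on $S(u')\setminus S(u)$, $\epsilon_i:=-\operatorname{sign}x_i$ on $S(u)\setminus S(u')$, and $\epsilon_i:=0$ elsewhere.

If $\epsilon_i\neq0$, then $\tau$ lies between $|x_i|$ and $|x_i'|$, and
$$\epsilon_i(x_i'-x_i)\ \ge\ \big||x_i'|-|x_i|\big|\ \ge\ |u_i'-u_i-\tau\epsilon_i| .$$
If $\epsilon_i=0$, then $|u_i'-u_i|\le|x_i'-x_i|$. Hence $\|u'-u-\tau\epsilon\|\le\|x'-x\|=\|v'-v\|$.

By the hypothesis, $\langle D^\top\epsilon,v'-v\rangle=\langle\epsilon,x'-x\rangle>0$, so $D^\top\epsilon\ne0$. Since $\|D^\top\|=1$, we obtain
$$\tau\kappa_D\le\tau\|D^\top\epsilon\|\le\|D^\top(u'-u)\|+\|v'-v\|.\qquad∎$$

**Proposition 4.3.** *In either regime there are $N$ and $C$ such that $S(u^k)=C$ for all $k\ge N$.*

*Proof.* Expanding squares shows that $u^{k+1}$ minimizes $F(\cdot,v^k)+\frac{\mu(1-\alpha)}{2\alpha}\|\cdot-u^k\|^2$. Together with (3.2), this gives
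$$F_k-F_{k+1}\ge\frac12\Big(\frac{\mu(1-\alpha)}\alpha-\rho\Big)U_k\ge0 .\tag{4.1}$$
Thus $F_k$ converges.

In regime (R1) we argue as in [8]. We have $U_k\to0$, whereas a change of support with $k\ge2$ forces $U_k\ge2\alpha\gamma$.

In regime (R2), the inequality $F(u^{k+1},v^k)\le F_k$, strong convexity and (3.3) give
$$F_k-F_{k+1}\ge\frac\mu2\|v^{k+1}-v^k\|^2-e^{k+1}\|v^{k+1}-v^k\| .$$
Hence $v^{k+1}-v^k\to0$. By (2.1) and (3.3),
$$D^\top u^k=v^k+\mu^{-1}B^\top\nabla\psi(Bv^k)+o(1),$$
so uniform continuity yields $D^\top(u^{k+1}-u^k)\to0$. If $S(u^{k+1})\ne S(u^k)$, the tie rule lets us apply Lemma 4.2 to $(u^k,v^{k-1})$ and $(u^{k+1},v^k)$. Its conclusion is impossible for large $k$. ∎

From now on $P:=P_C$. For $k\ge N$, Step 1 reads
$$u^{k+1}=(1-\alpha)u^k+\alpha PDv^k.\tag{4.2}$$
On the range of $P$, the function $G(\cdot,v^k)$ equals $\frac\mu2\|\cdot-PDv^k\|^2$ up to a constant. Using also (3.2) and $\rho\le\mu(1-\alpha)/\alpha$, we get
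$$G_k-G(u^{k+1},v^k)=\frac{\mu(2-\alpha)}{2\alpha}U_k,\qquad G_k-G_{k+1}\ge\frac\mu{2\alpha}U_k .\tag{4.3}$$

If some iteration $k\ge N$ is idle, then (4.2) gives $u^{k+2}=u^{k+1}$ in either regime, and all later iterations are idle. The sequence is then eventually constant at a solution of (2.2), and Theorem 4.1 follows from Lemma 2.1. We therefore assume that no iteration $k\ge N$ is idle.

We next join the inner loops of the iterations $k\ge N$ into one sequence $(v_t,y_t,w_t)$. Iteration $k$ performs the steps $t\in I_k:=\{t_k+1,\dots,t_{k+1}\}$, where $(v_{t_k},w_{t_k})=(v^k,w^k)$. For $t\in I_k$, put $\bar u_t:=u^{k+1}$ and
$$\delta_t=(\delta v_t,\delta w_t):=(v_t-v_{t-1},\,w_t-w_{t-1}).$$
Then (3.1) becomes
$$p\,\delta v_t+B^\top w_{t-1}+\mu(v_t-D^\top\bar u_t)=0,\qquad Bv_t-y_t=q\,\delta w_t-B\,\delta v_t,\qquad w_t=\nabla\psi(y_t).\tag{4.4}$$

Following He and Yuan [12], we measure increments in the norm of the positive definite matrix
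$$M:=\begin{pmatrix}pI&-B^\top\\-B&qI\end{pmatrix}.$$
We also use the Bregman distance of $\psi$ and the associated Lagrangian,
$$\Delta(z,y):=\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle\ge0,\qquad\mathcal L(u,v,y):=G(u,v)-\Delta(Bv,y).$$
Let $G^*:=\inf_{X_C}G$, which is finite. For $k\ge N$ define
$$V_k:=\sum_{t\in I_k}\|\delta v_t\|^2,\qquad W_k:=\sum_{t\in I_k}\|\delta w_t\|^2,\qquad R_k:=U_k+V_k+W_k,$$
and for $k>N$ define
$$J_k:=\|\delta_{t_k}\|_M^2,\qquad L_k:=\mathcal L(u^k,v^k,y_{t_k}).$$
By (4.4),
$$J_k+\|Bv^k-y_{t_k}\|^2\le cR_{k-1},\qquad G_k-L_k=\Delta(Bv^k,y_{t_k}).\tag{4.5}$$

The next lemma provides an energy that decreases regardless of the lengths of the inner loops.

**Lemma 4.4.** *There are $a_1,a_2>0$ such that the nonnegative numbers*
$$E_k:=a_1(G_k-G^*)+(G_k-L_k)+a_2J_k$$
*satisfy $R_k\le c(E_k-E_{k+1})$ for $k>N$. In particular, $\sum_kR_k<\infty$. Moreover,*
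$$\mathcal L(u^{k+1},v_t,y_{t-1})\ge L_k-cR_k\qquad\text{for }k>N,\ t\in I_k.\tag{4.6}$$

*Proof.* By (4.4),
$$M\delta_t=\big(-B^\top w_t-\mu(v_t-D^\top\bar u_t),\ Bv_t-y_t\big).$$
Subtract the same identity at $t-1$ and take the inner product with $\delta_t$. The terms containing $B$ cancel, which leaves
$$\langle M(\delta_t-\delta_{t-1}),\delta_t\rangle=-\mu\|\delta v_t\|^2+\mu\langle D^\top(\bar u_t-\bar u_{t-1}),\delta v_t\rangle-\langle y_t-y_{t-1},\delta w_t\rangle .$$
The last inner product is nonnegative because $\nabla\psi$ is monotone. Therefore
$$\|\delta_t\|_M^2-\|\delta_{t-1}\|_M^2\le\mu\|\bar u_t-\bar u_{t-1}\|^2-\mu\|\delta v_t\|^2.$$
Summation over $I_k$ gives
$$J_k-J_{k+1}\ge\mu(V_k-U_k).\tag{4.7}$$

Now let $t\in I_k$ and $u:=u^{k+1}$. The function $\mathcal L(u,\cdot,y_{t-1})$ is quadratic with Hessian $\mu I$, and its gradient at $v_t$ is $-p\,\delta v_t$. Hence
$$\mathcal L(u,v_t,y_{t-1})-\mathcal L(u,v_{t-1},y_{t-1})=-(p+\mu/2)\|\delta v_t\|^2 .$$
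By (4.4) and $\|B\|^2<pq$,
$$\begin{aligned}\mathcal L(u,v_t,y_t)-\mathcal L(u,v_t,y_{t-1})&=\Delta(y_t,y_{t-1})+\langle\delta w_t,Bv_t-y_t\rangle\\&\ge\frac q2\|\delta w_t\|^2-\frac p2\|\delta v_t\|^2 .\end{aligned}$$
By (4.3), replacing $u^k$ with $u^{k+1}$ lowers $\mathcal L(\cdot,v^k,y_{t_k})$ by $c_2U_k$, where $c_2:=\mu(2-\alpha)/(2\alpha)$. Adding these relations up to step $t$ gives (4.6). Adding them over all of $I_k$ gives, with $c_1:=(3p+\mu)/2$,
$$L_{k+1}-L_k\ge\frac q2W_k-c_1V_k-c_2U_k .$$

Take $a_2:=(c_1+1)/\mu$ and $a_1:=2\alpha(c_1+c_2+2)/\mu$. The last inequality, (4.3) and (4.7) then yield $E_k-E_{k+1}\ge U_k+V_k+\frac q2W_k$. ∎

The distances to a minimizer will satisfy a coupled recursion with variable coefficients. We handle it by the positive-part argument used for inertial methods in [2].

**Lemma 4.5.** *Let $\alpha\in(0,1]$, $0\le\beta_k\le\theta<1$ and $\sum_kb_k^-<\infty$. Suppose that $\chi_k,\varphi_k\ge0$ satisfy*
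$$\chi_{k+1}\le(1-\alpha)\chi_k+\alpha\varphi_k,\qquad\varphi_{k+1}\le\beta_k\varphi_k+(1-\beta_k)(\chi_{k+1}-b_k).\tag{4.8}$$
*Then $\max\{\chi_k,\varphi_k\}$ converges and $\sum_k|b_k|<\infty$.*

*Proof.* The maximum increases by at most $b_k^-$ at step $k$, so it converges.

Let $\hat\chi_k,\hat\varphi_k$ solve (4.8) with equalities and the same initial values. By induction they dominate $\chi_k,\varphi_k$, so they are nonnegative. The difference $h_k:=\hat\varphi_k-\hat\chi_k$ satisfies
$$\hat\chi_{k+1}=\hat\chi_k+\alpha h_k,\qquad h_{k+1}=\beta_k(1-\alpha)h_k-(1-\beta_k)b_k .$$
Thus $h_{k+1}^+\le\theta h_k^++b_k^-$, and so $\sum h_k^+<\infty$. Since $\hat\chi_k\ge0$, also $\sum h_k^-<\infty$. Finally, $(1-\theta)|b_k|\le|h_k|+|h_{k+1}|$. ∎

The next proposition takes the place of the summability hypothesis.

**Proposition 4.6.** *Let $(u^*,v^*)$ be any minimizer of $G$ on $X_C$, and put $\chi_k:=\|u^k-u^*\|^2$ and $\varphi_k:=\|v^k-v^*\|^2$. Under any of (H1)–(H4), the sequence $\max\{\chi_k,\varphi_k\}$ converges. In addition, $\sum_k(L_k-G^*)^+<\infty$ under any of (H1)–(H3), and $\sum_k(G_k-G^*)<\infty$ under (H4).*

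*Proof.* The first inequality of (4.8) follows from (4.2) and $u^*=PDv^*$. It remains to establish the second with $\sum b_k^-<\infty$. For $u$ in the range of $P$, orthogonality gives
$$G(u,v^*)=G^*+\frac\mu2\|u-u^*\|^2.\tag{4.9}$$

*Case (H4).* Strong convexity of $G(u^{k+1},\cdot)$, (3.3) and (4.9) give the second inequality of (4.8) with
$$\beta_k=0,\qquad b_k=\frac2\mu\big(G_{k+1}-G^*-e^{k+1}\sqrt{\varphi_{k+1}}\big).$$
This implies $\sqrt{\varphi_{k+1}}\le\sqrt{\chi_{k+1}}+2e^{k+1}/\mu$. Hence $\max\{\chi_k,\varphi_k\}$ is bounded and $\sum e^k\sqrt{\varphi_k}<\infty$. Lemma 4.5 gives both assertions.

For the other three cases, put $y^*:=Bv^*$, $w^*:=\nabla\psi(y^*)$ and, for $k>N$ and $t\in I_k$,
$$g_t:=\mathcal L(u^{k+1},v_t,y_{t-1})-G^*+\Delta(y^*,y_{t-1}).$$
The point $v_t$ minimizes the $(p+\mu)$-strongly convex function $\mathcal L(u^{k+1},\cdot,y_{t-1})+\frac p2\|\cdot-v_{t-1}\|^2$. Comparing $v_t$ with $v^*$ and using (4.9), we obtain
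$$(p+\mu)\|v_t-v^*\|^2\le p\|v_{t-1}-v^*\|^2+\mu\chi_{k+1}-2g_t .$$
Iterating over $I_k$ gives the second inequality of (4.8) with
$$\theta:=\frac p{p+\mu},\qquad\beta_k:=\theta^{|I_k|},\qquad b_k:=\frac2\mu\min_{t\in I_k}g_t .$$
By (4.6),
$$\frac\mu2\,b_k\ge L_k-G^*-cR_k.\tag{4.10}$$
In view of Lemmas 4.4 and 4.5, both assertions follow once we show that $\sum b_k^-<\infty$.

Set $r_t:=Bv_t-y_{t-1}$ and $z_t:=u^{k+1}-u^*-D(v_t-v^*)$. Expanding $g_t$ and using (2.2), we find
$$g_t=\langle w_{t-1}-w^*,\ y_{t-1}-y^*+r_t\rangle+\frac\mu2\|z_t\|^2.\tag{4.11}$$
By (4.4), $r_t=B\,\delta v_t+q\,\delta w_{t-1}-B\,\delta v_{t-1}$. Hence
$$\|r_t\|^2+\|\delta v_t\|^2\le c(R_{k-1}+R_k).\tag{4.12}$$

*Case (H1).* The inner product in (4.11) equals
$$\Delta(y^*-r_t,y_{t-1})+\Delta(y_{t-1},y^*)-\Delta(y^*-r_t,y^*).$$
The vectors $r_t$ are bounded, and $\nabla\psi$ is Lipschitz on bounded sets. Therefore
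$$g_t\ge-\Delta(y^*-r_t,y^*)\ge-c\|r_t\|^2.$$
By (4.12), $\sum b_k^-<\infty$.

*Case (H3).* By (4.4) and (2.2), $B^\top(w_{t-1}-w^*)=\mu D^\top z_t-p\,\delta v_t$. Since $B^\top$ is injective, $\|w_{t-1}-w^*\|\le c(\|z_t\|+\|\delta v_t\|)$. Monotonicity of $\nabla\psi$ and (4.11) now give
$$g_t\ge\frac\mu2\|z_t\|^2-c\big(\|z_t\|+\|\delta v_t\|\big)\|r_t\|\ge-c\big(\|r_t\|^2+\|\delta v_t\|^2\big).$$
Again (4.12) gives $\sum b_k^-<\infty$.

*Case (H2).* Let $\mathcal K:=\{k:L_k<G^*\}$. Since $G^*-L_k\le G_k-L_k\le E_k$, it suffices by (4.10) to show that $\sum_{k\in\mathcal K}E_k<\infty$. Replacing $\varpi(r)$ with $\varpi(r)+r$, we may assume that $\varpi(r)\ge r$.

By (4.5), there is a constant $c_3>0$ such that $\varepsilon_k:=c_3\sqrt{R_{k-1}}\ge\|Bv^k-y_{t_k}\|$. After discarding finitely many indices, we have $\varepsilon_k\le1$. Convexity and (H2) give
$$G_k-L_k\le\langle\nabla\psi(Bv^k)-\nabla\psi(y_{t_k}),\,Bv^k-y_{t_k}\rangle\le\varepsilon_k\varpi(\varepsilon_k).$$
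For $k\in\mathcal K$ we have $G_k-G^*<G_k-L_k$. With (4.5) and Lemma 4.4, this shows that
$$E_k\le c\,\varepsilon_k\varpi(\varepsilon_k),\qquad\varepsilon_k^2\le c(E_{k-1}-E_k)\qquad(k\in\mathcal K).$$
Indices with $\varepsilon_k=0$ thus contribute nothing. For $j\ge0$, let $\mathcal K_j:=\{k\in\mathcal K:2^{-j-1}<\varepsilon_k\le2^{-j}\}$. On $\mathcal K_j$ we have
$$E_k\le c\,2^{-j}\varpi(2^{-j}),\qquad E_{k-1}-E_k\ge4^{-j}/c .$$
Since $E_k$ is nonnegative and nonincreasing, $\mathcal K_j$ has at most $1+c\,2^j\varpi(2^{-j})$ elements. Because $2^j\varpi(2^{-j})\ge1$, it follows that
$$\sum_{k\in\mathcal K_j}E_k\le c\,\varpi(2^{-j})^2.$$
The right side is summable in $j$ by the integral condition in (H2). ∎

We can now prove the main theorem.

**Proof of Theorem 4.1.** (a) The support is fixed by Proposition 4.3. By (4.2), (2.1) and (4.4),
$$\begin{aligned}PDv^k-u^k&=(u^{k+1}-u^k)/\alpha,\\ \nabla_vG(u^k,v^k)&=B^\top\big(\nabla\psi(Bv^k)-\nabla\psi(y_{t_k})\big)+B^\top\delta w_{t_k}-p\,\delta v_{t_k}.\end{aligned}\tag{4.13}$$
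We have $R_k\to0$, and hence $Bv^k-y_{t_k}\to0$. Both right sides therefore tend to zero along any convergent subsequence of $(u^k,v^k)$. Thus every cluster point satisfies (2.2).

(b) By Proposition 4.6 the sequence is bounded. Let $(u^*,v^*)$ be a cluster point. By (a), Proposition 4.6 applies to it. The corresponding sequence $\max\{\chi_k,\varphi_k\}$ converges and has a subsequence tending to zero, so $(u^k,v^k)\to(u^*,v^*)$. For $i\in C$ and large $k$ we have $|u_i^k|\ge\sqrt{2\alpha\gamma}$. Hence $S(u^*)=C$, and Lemma 2.1 shows that the limit is a local minimizer.

For large $k$, $F_k-F(u^*,v^*)=G_k-G^*$. Under (H4) this sequence is nonincreasing and summable, so it is $o(1/k)$. Under any of (H1)–(H3), write
$$E_k=a_1(L_k-G^*)+a_2J_k+(a_1+1)\Delta(Bv^k,y_{t_k}).$$
The first two terms have a nonnegative summable majorant $s_k$. By (4.5) and the continuity of $\nabla\psi$ at $Bv^*$, the last term is $o(1)\sqrt{R_{k-1}}$. Thus
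$$E_k\le s_k+o(1)\sqrt{E_{k-1}-E_k}.$$
Summing over $K<k\le2K$ and applying the Cauchy–Schwarz inequality, we get
$$KE_{2K}\le o(1)\big(1+\sqrt{KE_K}\big).$$
It follows that $2^jE_{2^j}$ is bounded, and then that it tends to zero. By monotonicity $E_k=o(1/k)$, and $G_k-G^*\le E_k/a_1$.

(c) Here $\nabla\psi$ is continuous and piecewise affine, hence Lipschitz. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [10]. Applying this to each piece shows that $G$ has a minimizer on $X_C$, so (b) applies.

The gradient of $G|_{X_C}$ is the piecewise affine map $\Gamma(u,v):=(\mu(u-PDv),\nabla_vG(u,v))$. By Robinson's theorem [14], a set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $\Gamma^{-1}$ at $0$, it gives $\operatorname{dist}(x,\Gamma^{-1}(0))\le c\|\Gamma(x)\|$ whenever $\|\Gamma(x)\|$ is small. By convexity, (4.13) and (4.5), for large $k$,
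$$G_k-G^*\le c\|\Gamma(u^k,v^k)\|^2\le c(R_{k-1}+R_k).$$
The other two terms of $E_k$ are at most $cR_{k-1}$. Hence
$$E_{k+1}\le E_k\le c(E_{k-1}-E_{k+1}),$$
so $E_k$ and $R_k$ decay geometrically. This proves the claim for $F_k$ and $u^k$. For $v^k$, it follows from the strong convexity estimate
$$\mu\|v^k-v^*\|\le\|\nabla_vG(u^k,v^k)\|+\mu\|u^k-u^*\|.\qquad∎$$

The same argument answers the question in [8, Section 3] about the exact undamped iteration.

**Corollary 4.7.** *Let $u^{k+1}\in\operatorname{prox}_{\gamma\|\cdot\|_0}(Dv^k)$ with ties broken consistently, and let $v^{k+1}$ minimize $G(u^{k+1},\cdot)$. If the sequence $(u^k,v^k)$ is bounded, or if $\psi$ is piecewise linear-quadratic, then it converges to a local minimizer of $F$.*

*Proof.* The tests (3.2) and (3.3) hold with $\rho=0$ and $e^k=0$. Proposition 4.3, inequality (4.3) and Case (H4) of Proposition 4.6 use nothing else about the $v$-step. Cluster points satisfy (2.2), because $U_k\to0$ and $\nabla_vG(u^k,v^k)=0$. A minimizer of $G$ on $X_C$ exists, either as a cluster point or by the argument for (c). We conclude as in (b). ∎

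## 5 Examples

In this section we apply Theorem 4.1 to the problems of [8] and then examine its hypotheses.

### 5.1 Regression, Classification and Image Deblurring

The regression and Gaussian deblurring models of [8] use the squared loss, and the classification model uses the squared hinge loss. Both losses are continuously differentiable and piecewise linear-quadratic. For these three models, Algorithm 1 therefore converges linearly to a local minimizer from every starting point. This holds without the gradient test in regime (R1). It also holds for $\alpha=1$, $\rho=0$, any $e^k\to0$ and either of the usual tie rules. The Poisson loss in [8] is not finite on all of $\mathbb R^d$, and is covered neither by the theorem there nor by ours.

### 5.2 The Range of $\alpha$ and the Tie Rule

Divergence for some values $\alpha>1$ was observed numerically in [8]. It can occur for every such value.

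**Proposition 5.1.** *For every $\alpha>1$ there is a scalar least squares problem on which no sequence generated by Algorithm 1 with $e^k\to0$ converges.*

*Proof.* Take $B=D=1$ and $\psi(z):=\frac a2(z-\tau)^2$, where $\tau=\sqrt{2\gamma}$ and $a>0$ satisfies $a/(a+\mu)>\alpha^{-1/2}$. A limit $(u,v)$ would satisfy $a(v-\tau)+\mu(v-u)=0$.

If $u\ne0$, Step 1 gives $u=v$, so $u=\tau$. This contradicts $|u|\ge\tau\sqrt\alpha$. If $u=0$, then $u^k=0$ for large $k$, so $|v|\le\tau/\sqrt\alpha$. This contradicts $v=a\tau/(a+\mu)$. ∎

The tie rule in (R2) cannot be omitted either. Let $B=1$, $D=(1,1)^\top/\sqrt2$, $\lambda=\gamma=1/2$ and $\psi(z)=\frac12(z-3/\sqrt2)^2$. Then $v^k=\sqrt2$, with $u^k$ alternating between $(1,0)$ and $(0,1)$, is an exact run with $\alpha=1$.

### 5.3 Continuous Differentiability Does Not Suffice

We finally show that Theorem 4.1(b) is false if none of (H1)–(H4) is assumed.

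**Proposition 5.2.** *There is a nonnegative convex $\psi\in C^1(\mathbb R^8)$ and a run of Algorithm 1 in regime (R2), with $m=n=2$, that is bounded and does not converge.*

By Theorem 4.1(a), $G$ has a minimizer on $X_C$ for such a run. We prescribe the iterates first and then obtain $\psi$ from the following theorem of Azagra and Mudarra [3, Theorem 1.10 of the arXiv version].

> Let $Y\subset\mathbb R^d$ be compact, let $f:Y\to\mathbb R$, and let $g:Y\to\mathbb R^d$ be continuous. Suppose that $f(y')\ge f(y)+\langle g(y),y'-y\rangle$ for all $y,y'\in Y$, with equality only if $g(y)=g(y')$. Then some convex $C^1$ function on $\mathbb R^d$ has values $f$ and gradients $g$ on $Y$.

We also use an elementary interpolation. Given $\kappa_1>\dots>\kappa_K=0$ and $b_1>\dots>b_K>0$, set
$$c_K:=0,\qquad c_i-c_{i+1}:=(\kappa_i-\kappa_{i+1})(b_i+b_{i+1})/2.\tag{5.1}$$
Then $\kappa_ib_K\le c_i\le\kappa_ib_i$. Among the functions $b\mapsto\kappa_ib-c_i$, the $i$th is strictly the largest at $b_i$, and the last is strictly the largest at $0$. This follows by comparing consecutive functions.

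*Proof of Proposition 5.2.* The auxiliary notation below is local to this proof.

**Step 1: the setting.** Take $D=I_2$, $Bv=(v,0)\in\mathbb R^2\times\mathbb R^6$, $\mu=1/10$, $p=9/10$ and $q=5/4$. Write $y=(x,\eta)$ and $w=(\xi,\omega)$, and denote the coordinates of $\mathbb R^2$ by $(s,r)$.

We construct a bounded run with $u^{k+1}=v^k$. Translating the run and $\psi$ afterwards puts all coordinates above the threshold, so that this agrees with Step 1 of the algorithm. The inner step (3.1) amounts to $w_t=\nabla\psi(y_t)$ together with
$$\begin{aligned}v_t&=v_{t-1}+\mu(u-v_{t-1})-\xi_{t-1},\\ x_t&=2v_t-v_{t-1}+q(\xi_{t-1}-\xi_t),\qquad\eta_t=q(\omega_{t-1}-\omega_t).\end{aligned}\tag{5.2}$$

We need unit vectors $\nu_j\in\mathbb R^6$ and numbers $\varrho_j,\sigma_j$ with $0<4\sigma_j\le\varrho_j\le1$ and $\varrho_j\to0$ such that
$$\sum_j\sigma_j^2=\infty,\qquad\varrho_i\langle\nu_i,\nu_j\rangle\le\varrho_j-2\sigma_j\ \ (i>j),\qquad\varrho_{j-1}\langle\nu_{j-1},\nu_j\rangle\le\varrho_j.\tag{5.3}$$
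List them in finite groups. Group $l$ consists of at least $c\varepsilon^{-5}$ unit vectors at mutual distance at least $\varepsilon$, with $\varrho=2^{-l}$ and $\sigma=\varrho\varepsilon^2/4$. Choose $\varepsilon=\varepsilon_l\le1$ so small that the group contributes at least $1$ to $\sum\sigma_j^2$. Rotate each group so that its first vector is orthogonal to the preceding vector. Then (5.3) holds. Put
$$\omega^j:=\varrho_j\nu_j,\qquad\bar\omega^j:=(\varrho_j-\sigma_j)\nu_j,\qquad\bar\omega^0:=0.$$

We call the points $y_t$ and $(v_t,0)$ of the run *marked*. Each receives an affine function, its *piece*, and the piece of $y_t$ has gradient $w_t$. We shall arrange that

$(*)$ at each marked point, its own piece is positive and strictly larger than every other piece.

**Step 2: one stage.** The run starts at $v=0$ and consists of stages $j=1,2,\dots$. In stage $j$ we omit the index from $\nu_j$ and $\sigma_j$. We choose a large integer $K$, put $h=h_j:=\sigma\sqrt{5/K}<1/2$, and then choose a much larger integer $T$. The stage starts at $v_0=(s_0,r_0)$ with $w_0=((0,h),\bar\omega^{j-1})$, and it has two phases.

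*The first phase* is one outer iteration with $T$ inner steps. Prescribe
$$\xi_t=(0,h),\qquad\omega_t=\omega^j+(1-t/T)^2(\bar\omega^{j-1}-\omega^j).$$
With $r_1:=r_0-10h$, (5.2) gives $v_t=(s_0,r_1+10hp^t)$. For $t\ge1$ it also gives $x_t=(s_0,r_1+8hp^{t-1})$ and $\eta_t=O(1/T)$. The numbers $b_t:=\langle\bar\omega^{j-1}-\omega^j,\eta_t\rangle$, $1\le t\le T$, are positive and strictly decreasing.

For $j\ge2$ we include $t=0$, where $y_0$ is the last point $y$ of the previous stage. Its component $\eta_0$ will be a fixed positive multiple of $\nu_{j-1}$. Thus $b_0>0$ by (5.3), and $b_0>b_1$ for large $T$. Formula (5.1) with slopes $(1-t/T)^2$ yields constants $0\le c_t=O(1/T)$. Define
$$A(x):=h(r-r_1)+h^2/4,\qquad A_t(x,\eta):=A(x)+\langle\omega_t,\eta\rangle-c_t .$$
Assign $A_t$ to $y_t$, and assign $A_T$ to all the points $(v_t,0)$, $0\le t\le T$.

*The second phase* consists of $K$ outer iterations with one inner step each. Denote its iterates by $v_i',y_i',w_i'$, starting from $(v_0',w_0'):=(v_T,w_T)$. Put
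$$\kappa_i:=\tfrac12(1-i/K)(2-i/K),\qquad\zeta:=(\pm h^2,h^3)/40,$$
and prescribe
$$w_i':=(\kappa_i\zeta,\ \bar\omega^j+\kappa_i\sigma\nu)\quad(1\le i<K),\qquad w_K':=((0,h_{j+1}),\bar\omega^j).$$
Then $v_1'=v_T-(0,h)$ and $v_{i+1}'=v_i'-\kappa_i\zeta$ for $1\le i<K$.

For large $K$ we have $K/5\le\sum_{i=1}^{K-1}\kappa_i\le K$. From $v_1'$ to $v_K'$, the coordinate $r$ therefore falls by at most $h/8$, and $s$ moves by an amount in $[\sigma^2/40,\sigma^2/8]$. Choose the signs in successive stages so that $s$ increases until it passes $1/2$, then decreases until it passes $-1/2$, and so on. By (5.3), $s$ oscillates forever within $[-5/8,5/8]$.

Until Step 4, set $h_{j+1}=0$ provisionally. By (5.2), $\eta_i'$ is a positive multiple of $\nu$, and
$$\sigma\|\eta_i'\|=\frac{h^2}8\Big(3-\frac{2i-1}K\Big)\in\Big(\frac{h^2}8,\frac{3h^2}8\Big).\tag{5.4}$$
Also $x_i'=v_i'+\vartheta_i\zeta$, with the additional term $(0,h/4)$ when $i=1$. Here $\vartheta_i\in[-5/4,1/4]$ and $\vartheta_K\ge0$.

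Let $b(x,\eta):=\langle\zeta,x-v_K'\rangle+\sigma\langle\nu,\eta\rangle$. Since $\|\zeta\|^2\le h^4/800$,
$$b(y_i')-b(y_{i+1}')\ge\frac{h^4}{20\sigma^2}-\frac32\|\zeta\|^2>0,\qquad b(y_K')\ge\frac{h^2}8 .$$
Formula (5.1) now yields constants $c_i'$ with $\kappa_ih^2/8\le c_i'=O(h^2)$. Let $r_2$ be the mean of the $r$-coordinates of $v_{K-1}'$ and $v_K'$, and define
$$Z_i(x,\eta):=\langle\bar\omega^j,\eta\rangle+\kappa_i\,b(x,\eta)-c_i',\qquad Q(x,\eta):=\frac h8(r-r_2).$$
For $1\le i<K$, assign $Z_i$ to $y_i'$ and $Q$ to $(v_i',0)$.

The pieces of stage $j$ are the $A_t$, the $Z_i$ with $i<K$, and $Q$. The point $(v'_K,0)$ belongs to stage $j+1$. We count $y_K'$ as a point of stage $j$, although its piece is the function $A_0$ of stage $j+1$. For now, $Z_K=\langle\bar\omega^j,\eta\rangle$ stands in for that piece.

**Step 3: property $(*)$ within a stage.** Comparisons among the $A_t$, and among the $Z_i$, follow from (5.1). For $|s|\le1$, $r\le r_0$ and $i<K$, we have
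$$Z_i(x,0)\le\kappa_i\big(h^2/20+12h^4/40-h^2/8\big)<0 .\tag{5.5}$$
For large $T$ the remaining comparisons are as follows.

- At the first-phase points other than $y_0$, we have $r\in[r_1,r_0]$ and $\eta=O(1/T)$. The assigned value is $A(x)+O(1/T)$. Here $A\ge h^2/4$, and $A-Q\ge7h^2/64$ because $r_2\ge r_1-9h/8$. The $Z_i$ are negative by (5.5).
- At $y_i'$, $1\le i\le K$, we have $r\le r_1-3h/4+10hp^T$, so $A<-3h^2/8$. By (5.3) and (5.4),
$$A_t\le A+\sigma\|\eta_i'\|+Z_K<Z_K,\qquad Q\le3h^2/64<\sigma\|\eta_i'\|\le Z_K\le Z_i .$$
- At $(v_i',0)$, $1\le i<K$, the piece $Q$ is positive and all the others are negative.

Moreover, every piece of stage $j$ is nondecreasing in $r$ and negative on the segment
$$\Sigma_j:=[-1,1]\times\{r\text{-coordinate of }v_K'\}\times\{0\}.$$

**Step 4: property $(*)$ between stages.** By taking $K$ and then $T$ large in stage $j\ge2$, we can achieve the following with any prescribed accuracy.

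1. The points of stage $j$ and the segment $\Sigma_j$ are close to $\Sigma_{j-1}$.
2. On a given bounded set, each piece of stage $j$ is close to a linear function $\langle\omega,\eta\rangle$. Here $\omega$ lies in the segment $[\bar\omega^{j-1},\omega^j]$ for the $A_t$, and in $[0,\omega^j]$ for the other pieces.

By item 1 and induction, the pieces of stage $j$ are negative on $\Sigma_l$ for $l\ge j$, and at all points of later stages.

Now consider later pieces at the points of stage $j$. By (5.3), all vectors $\omega$ in item 2 that come from later stages satisfy $\|\omega\|\le1$ and $\langle\omega,\nu_j\rangle\le\langle\bar\omega^j,\nu_j\rangle$. By Step 3, at every point of stage $j$ except $y_K'$, the assigned value exceeds all these $\langle\omega,\eta\rangle$ by a fixed margin. Item 2 then gives the required inequalities.

It remains to treat $y_K'$. As the parameters of stage $j+1$ grow, this point tends to its provisional position, and its piece tends to $Z_K$. Its piece therefore stays positive there, and above the pieces of stages up to $j$. It exceeds the other $A_t$ of stage $j+1$ by (5.1). For all remaining later pieces, (5.3) gives $\langle\omega,\nu_j\rangle\le\langle\bar\omega^j,\nu_j\rangle-\sigma_j$, which is again a fixed margin.

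Each stage has to meet only finitely many requirements, so the choices can be made successively. We also require accuracy $2^{-j}$ in item 1, and in stage $j+1$ we require
$$h_{j+1}\le h/8,\qquad\tfrac{41}4h_{j+1}^2\le\kappa_{K-1}h^4/1280,\tag{5.6}$$
where $h$ and $\kappa_{K-1}$ refer to stage $j$.

**Step 5: the function and the stopping tests.** The segments $\Sigma_j$ converge to a segment $\Sigma$. Every piece is negative on $\Sigma$, by monotonicity in $r$. Assign the zero function to the points of $\Sigma$.

The marked points accumulate only on $\Sigma$, and the gradients of their pieces tend to zero. By $(*)$, the extension theorem applies to the union of $\Sigma$ and the marked points. It yields a convex $C^1$ function $\psi$ that agrees to first order with the assigned piece at each of these points. Since $\psi$ and $\nabla\psi$ vanish on $\Sigma$, we have $\psi\ge0$.

The prescribed iterates now satisfy (3.1). No iteration is idle, because $B^\top\nabla\psi(Bv^k)\ne0$. It remains to check that the inner loops stop where prescribed.

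In the first phase, $\|\nabla_vG(v_0,v_t)\|=hp^t$. With the tolerance $hp^T$, test (3.3) first holds at $t=T$. Test (3.2) holds there too, since $-h\delta+\delta^2/20\le0$ for $\delta=\|v_T-v_0\|\le10h$.

In the second phase we use the tolerance $h$, and (3.3) holds because $h/8+h/10<h$. Test (3.2) requires
$$\psi(v_{i-1}',0)-\psi(v_i',0)\ge\|v_i'-v_{i-1}'\|^2/20 .$$
For $i=1$, the left side is at least $h^2/4-h^2/64$ and the right side is $h^2/20$. For $i\ge2$, the right side is at most $\kappa_{i-1}h^4/16000$. The left side is $\kappa_{i-1}h^4/320$ for $i<K$, and $\kappa_{K-1}h^4/640-\frac{41}4h_{j+1}^2$ for $i=K$. By (5.6) the test holds in every case.

The tolerances tend to zero and the run is bounded, but its first coordinate oscillates. ∎

## 6 Conclusion

Under any of (H1)–(H3), the warm start and the descent test suffice for convergence of the damped algorithm, and no tolerance sequence is needed. The convergence theory extends to $\alpha=1$ with vanishing tolerances and a consistent tie rule, and it extends to no larger $\alpha$. The rates obtained are asymptotic and count outer iterations.

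Two questions remain open. The example of Proposition 5.2 has $\alpha=1$, and we have not decided whether such an example exists for $\alpha<1$. We also do not know whether the exponent $2$ in (H2) is optimal.
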